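\documentclass[final]{siamltex}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}

\def\bu{{\mathbf{u}}}
\def\bv{{\mathbf{v}}}
\def\bx{{\mathbf{x}}}
\def\bomega{{\bm{\omega}}}
\def\Nb{{\mathcal{N}}}
\def\pin{{p_{\mathrm{in}}}}
\def\pout{{p_{\mathrm{out}}}}
\def\ain{{a_{\mathrm{in}}}}
\def\aout{{a_{\mathrm{out}}}}

\title{Gradient density estimation in arbitrary finite dimensions using
Plancherel's theorem and a geometric sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gurumoorthy, Rangarajan and Corring
which recovers the density of $\nabla S$, for
$S:\Omega\subset\mathbb{R}^d\rightarrow\mathbb{R}$, from the power spectrum of
$\exp\left(\frac{iS}{\tau}\right)$ as $\tau\rightarrow0$. The product rule
yields two inequalities, for the spectral mass inside and outside a ball.
Iterating them bounds the misplaced mass by the norms of functions that decay
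geometrically at each point. The argument needs neither stationary phase nor
the theory of weak convergence of measures, and two derivatives of $S$ suffice
in every dimension. We compare it with the characteristic function proof
available from semiclassical analysis.
\end{abstract}

\begin{keywords}
density estimation; power spectrum; Plancherel's theorem; wave functions;
characteristic functions
\end{keywords}

\begin{AMS}
Primary 42B10, 62G07; Secondary 81Q20
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{GRADIENT DENSITY ESTIMATION}{GRADIENT DENSITY ESTIMATION USING
PLANCHEREL'S THEOREM}

\section{Introduction}
The gradient density of a function $S$ on a compact set
$\Omega\subset\mathbb{R}^d$ records how often each slope occurs. It is the
probability density $P$ of $Y=\nabla S(X)$, where $X$ is drawn uniformly from
$\Omega$. Statistics of this kind are familiar in computer vision, where
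histograms of gradient orientations are used to describe images \cite{Dalal05}.

Gurumoorthy and Rangarajan \cite{Gurumoorthy12} showed that the distribution of
the gradient of a planar distance function can be read off from the power
spectrum of the wave function $\phi=\exp\left(\frac{iS}{\tau}\right)$ at small
$\tau$. Together with Banerjee they treated functions of one variable
\cite{GRB}. The result for smooth functions in any dimension, which is our
subject, is the main theorem of Gurumoorthy, Rangarajan and Corring \cite{GRC}.
Their proof expands the Fourier transform of $\phi$ by stationary phase. It then
has to control the contribution of the boundary and the interference between
different stationary points.

A shorter route exists in semiclassical analysis, where $\phi$ is called a WKB
state. Lions and Paul \cite[Example~III.5]{LionsPaul} identified the limit of
its Wigner transform; see also \cite[\S4.8]{Werner}, \cite[\S3.1]{SMM} and
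\cite{BGMP}. In probabilistic terms, their computation shows that the
characteristic function of the power spectrum tends to that of $Y$. L\'evy's
continuity theorem and the portmanteau theorem then give convergence of the mass
of a ball. This is the simplest earlier proof that we know of, and
Section~\ref{sec:charfunc} spells it out for comparison.

\subsection{Main Contribution}
We compute the limiting spectral mass of a ball directly, using the fact that a
ball is the set where a quadratic polynomial $W$ is less than $1$. Attach an
amplitude $a$ to the wave function. Multiplying the spectrum by $W$ is, up to
$O(\tau)$, the same as multiplying $a$ by $w=W(\nabla S)$. If $\pin(a)$ and
$\pout(a)$ denote the upper limits of the $L^2$ norm of the spectrum inside and
outside the ball, this gives
\[
\pin(wa)\leq\pin(a),\qquad \pout(a)\leq\pout(wa).
\]
The theorem follows by iteration, because $w^n\rightarrow0$ where $w<1$ and
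$w^{-n}\rightarrow0$ where $w>1$.

The contribution is this proof, and its ingredients have a history. The identity
relating $W$ and $w$ is the first step of the WKB method (see
\cite[\S2.2]{SMM}). Separating the parts of a spectrum inside and outside a
circle by taking powers is a classical device. It occurs in the solution of the
Sylvester equation \cite{BhatiaRosenthal}, in Leinfelder's proof of the spectral
theorem \cite{Leinfelder} and in real Paley--Wiener theorems \cite{AndersenDeJeu}.
Lemma~\ref{lemma:band} below could also be deduced from Rellich's theorem on the
convergence of spectral projections \cite[\S VIII.7]{ReedSimon}. We invoke none
of these results, and we have not seen the iteration applied to the present
problem.

\subsection{Significance}
The new argument has three advantages.
\begin{itemize}
\item \emph{It rests on less.} The only fact quoted from Fourier analysis is
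Plancherel's theorem, which is needed anyway to see that the power spectrum is a
probability density. No oscillatory integral is evaluated, and the indicator of
the ball is never approximated by test functions.
\item \emph{It assumes less than} \cite{GRC}. The required smoothness does not
grow with $d$. The boundary need only have measure zero, and no condition is
placed on stationary points along it. The Hessian may be singular on a set of
positive measure.
\item \emph{It describes the transform itself, including its phase.} The part of
the spectrum lying in a ball is, asymptotically in $L^2$, the spectrum of the
part of $\phi$ on which $\nabla S$ lies in that ball.
\end{itemize}

\section{Existence of the Gradient Density}
\label{sec:existence}
Let $\mu$ be Lebesgue measure. Throughout, $\Omega\subset\mathbb{R}^d$ is
compact, with $\mu(\Omega)>0$ and $\mu(\partial\Omega)=0$. The real function $S$
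is $C^2$ on the interior $\Omega^{\circ}$, and $\nabla S$ extends continuously
to $\Omega$. These conditions hold in the setting of \cite{GRC}, where the
boundary is smooth and the Hessian $\mathcal{H}_{\bx}$ of $S$ is continuous. We
write $\Nb_{\alpha}(\bu_0)$ for the open ball of radius $\alpha$ about $\bu_0$,
$\chi_E$ for the indicator of a set $E$, and $\|\cdot\|$ for the $L^2$ norm.
In the notation of \cite{GRC}, put
\begin{align*}
\mathcal{A}_{\bu}&=\{\bx\in\Omega:\nabla S(\bx)=\bu\},\\
\mathcal{B}&=\{\bx\in\Omega^{\circ}:\det(\mathcal{H}_{\bx})=0\},\\
\mathcal{C}&=\nabla S(\mathcal{B}\cup\partial\Omega),
\end{align*}
and for $\bu\notin\mathcal{C}$ let
\begin{equation}
\label{eq:density}
P(\bu)=\frac{1}{\mu(\Omega)}\sum_{\bx\in\mathcal{A}_{\bu}}
\frac{1}{|\det(\mathcal{H}_{\bx})|},
\end{equation}
an empty sum being zero. The following lemma identifies $P$ as the density of
$Y$ off $\mathcal{C}$. It is a standard consequence of the inverse function
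theorem and is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}{[}Density Lemma{]}
\label{lemma:density}
Each $\bu_0\notin\mathcal{C}$ is the center of a ball $\Nb_{\eta}(\bu_0)$,
disjoint from $\mathcal{C}$, on which $P$ is finite and continuous and for which
\begin{equation}
\label{eq:law}
\frac{\mu\{\bx\in\Omega:\nabla S(\bx)\in E\}}{\mu(\Omega)}=\int_E P(\bu)\,d\bu
\qquad\mbox{for all Borel }E\subset\Nb_{\eta}(\bu_0).
\end{equation}
\end{lemma}

\section{Equivalence of the Gradient Density and the Limiting Power Spectrum}
\label{sec:equivalence}
For $\tau>0$ and an amplitude $a\in L^2(\Omega)$, define
\begin{equation}
\label{eq:T}
T_{\tau}a(\bu)=\frac{1}{(2\pi\tau)^{\frac{d}{2}}}\int_{\Omega}a(\bx)
\exp\left(\frac{i}{\tau}\left[S(\bx)-\bu\cdot\bx\right]\right)d\bx.
\end{equation}
Plancherel's theorem takes the following form (see Appendix~\ref{sec:proofs}).

\begin{lemma}{[}Isometry Lemma{]}
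\label{lemma:isometry}
$\|T_{\tau}a\|=\|a\|$ for all $a\in L^2(\Omega)$ and $\tau>0$.
\end{lemma}

The scaled Fourier transform and the power spectrum of \cite{GRC} correspond to
the constant amplitude:
\[
F_{\tau}=\mu(\Omega)^{-\frac{1}{2}}\,T_{\tau}1,\qquad P_{\tau}=|F_{\tau}|^2.
\]
By Lemma~\ref{lemma:isometry}, $P_{\tau}$ is a probability density. We can now
state the main theorem of \cite{GRC}.

\begin{theorem}
\label{thm:main}
Let $\bu_0\notin\mathcal{C}$. For all sufficiently small $\alpha>0$,
\begin{equation}
\label{eq:inner}
\lim_{\tau\rightarrow0}\int_{\Nb_{\alpha}(\bu_0)}P_{\tau}(\bu)\,d\bu
=\int_{\Nb_{\alpha}(\bu_0)}P(\bu)\,d\bu.
\end{equation}
Moreover,
\begin{equation}
\label{eq:main}
\lim_{\alpha\rightarrow0}\frac{1}{\mu\left(\Nb_{\alpha}(\bu_0)\right)}
\lim_{\tau\rightarrow0}\int_{\Nb_{\alpha}(\bu_0)}P_{\tau}(\bu)\,d\bu=P(\bu_0).
\end{equation}
\end{theorem}

The order of the limits matters. As explained in \cite{GRC}, $P_{\tau}(\bu_0)$
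generally oscillates as $\tau\rightarrow0$ when several points have gradient
$\bu_0$.

\subsection{Brief exposition of the argument}
Cut $\phi$ into two pieces, according to whether $\nabla S$ lies inside or
outside the ball. We want to show that neither piece leaks spectral mass to the
wrong side. Take the inner piece and multiply its spectrum by $W$. Since
$W\geq1$ outside the ball, the leak cannot decrease. Seen on $\Omega$, however,
the same operation shrinks the piece by the factor $w<1$. Repeating it makes the
piece as small as we like without reducing its leak, so there was no leak to
begin with. For the outer piece we divide by $w$ instead.

\subsection{Formal Proof of Theorem~\ref{thm:main}}
Fix a ball $\Nb=\Nb_{\alpha}(\bu_0)$ and set
\[
W(\bu)=\frac{|\bu-\bu_0|^2}{\alpha^2},\qquad w(\bx)=W(\nabla S(\bx)).
\]
Then $\Nb=\{W<1\}$, and $w$ is bounded on $\Omega$. For $a\in L^2(\Omega)$ write
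$\ain=a\chi_{\{w<1\}}$ and $\aout=a\chi_{\{w>1\}}$.

\begin{lemma}{[}Band Lemma{]}
\label{lemma:band}
If $\mu\{w=1\}=0$, then for every $a\in L^2(\Omega)$,
\[
\lim_{\tau\rightarrow0}\left\|\chi_{\Nb}\,T_{\tau}a-T_{\tau}\ain\right\|=0.
\]
\end{lemma}

\begin{proof}
For $b\in L^2(\Omega)$ define
\[
\pin(b)=\limsup_{\tau\rightarrow0}\|\chi_{\Nb}\,T_{\tau}b\|,\qquad
\pout(b)=\limsup_{\tau\rightarrow0}\|(1-\chi_{\Nb})\,T_{\tau}b\|.
\]
By Lemma~\ref{lemma:isometry} these are seminorms bounded by $\|b\|$, so they
are continuous on $L^2(\Omega)$.

Let $b\in C_c^{\infty}(\Omega^{\circ})$ and $\Psi(\bx)=S(\bx)-\bu_0\cdot\bx$.
The product rule gives
\[
-\tau^2\Delta\left(b\,e^{i\Psi/\tau}\right)
=\left(\alpha^2wb-\tau r_{\tau}\right)e^{i\Psi/\tau},\qquad
r_{\tau}=2i\nabla\Psi\cdot\nabla b+ib\,\Delta\Psi+\tau\Delta b.
\]
Integrate this against $(2\pi\tau)^{-\frac{d}{2}}e^{-i(\bu-\bu_0)\cdot\bx/\tau}$
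and move the Laplacian onto this exponential. There are no boundary terms, since
$b$ has compact support. We obtain
$\alpha^2W\,T_{\tau}b=\alpha^2T_{\tau}(wb)-\tau T_{\tau}r_{\tau}$, and hence
\begin{equation}
\label{eq:intertwine}
\|W\,T_{\tau}b-T_{\tau}(wb)\|=\frac{\tau}{\alpha^2}\|r_{\tau}\|\rightarrow0
\qquad\mbox{as }\tau\rightarrow0.
\end{equation}
As $0\leq W<1$ on $\Nb$ and $W\geq1$ elsewhere, it follows that
\begin{equation}
\label{eq:key}
\pin(wb)\leq\pin(b),\qquad \pout(b)\leq\pout(wb).
\end{equation}
All four terms are continuous in $b$, and $C_c^{\infty}(\Omega^{\circ})$ is
dense in $L^2(\Omega)$ because $\mu(\partial\Omega)=0$. So (\ref{eq:key}) holds
for \emph{every} $b\in L^2(\Omega)$, and we may iterate it. This gives
\begin{align*}
\pout(\ain)&\leq\pout(w\ain)\leq\cdots\leq\pout(w^n\ain)\leq\|w^n\ain\|,\\
\pin(\aout)&\leq\pin(w^{-1}\aout)\leq\cdots\leq\pin(w^{-n}\aout)
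\leq\|w^{-n}\aout\|,
\end{align*}
where $w^{-n}\aout$ is taken to be zero off $\{w>1\}$. Both right-hand sides
tend to zero as $n\rightarrow\infty$, by dominated convergence. Therefore
$\pout(\ain)=\pin(\aout)=0$. Since $a=\ain+\aout$ almost everywhere,
\[
\chi_{\Nb}\,T_{\tau}a-T_{\tau}\ain
=\chi_{\Nb}\,T_{\tau}\aout-(1-\chi_{\Nb})\,T_{\tau}\ain,
\]
and we have just shown that both terms on the right tend to zero in $L^2$.
\end{proof}

To prove Theorem~\ref{thm:main}, take $\eta$ from Lemma~\ref{lemma:density} and
let $0<\alpha<\eta$. The sphere $\partial\Nb$ has measure zero, so
(\ref{eq:law}) gives $\mu\{w=1\}=0$. Lemma~\ref{lemma:band} with $a=1$, followed
by Lemma~\ref{lemma:isometry} and (\ref{eq:law}), now yields
\[
\int_{\Nb}P_{\tau}(\bu)\,d\bu=\frac{\|\chi_{\Nb}\,T_{\tau}1\|^2}{\mu(\Omega)}
\;\longrightarrow\;\frac{\mu\{w<1\}}{\mu(\Omega)}=\int_{\Nb}P(\bu)\,d\bu.
\]
This is (\ref{eq:inner}). Since $P$ is continuous at $\bu_0$, its average over
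$\Nb_{\alpha}(\bu_0)$ tends to $P(\bu_0)$ as $\alpha\rightarrow0$. This is
(\ref{eq:main}), and the proof is complete.

\section{Relation between the present proof and the characteristic function proof}
\label{sec:charfunc}
Nothing in this section is needed for Theorem~\ref{thm:main}. A link between the
power spectrum and the characteristic function of $Y$ is drawn informally in
\cite[\S4]{GRC}, and the semiclassical computation \cite{LionsPaul,Werner,SMM}
makes it rigorous. Extend $\phi$ by zero outside $\Omega$. Plancherel's theorem
and dominated convergence give, for each fixed $\bomega$,
\begin{equation}
\label{eq:char}
\int e^{i\bomega\cdot\bu}P_{\tau}(\bu)\,d\bu
=\frac{1}{\mu(\Omega)}\int_{\Omega}\phi(\bx+\tau\bomega)\overline{\phi(\bx)}\,d\bx
\;\longrightarrow\;
\frac{1}{\mu(\Omega)}\int_{\Omega}e^{i\bomega\cdot\nabla S(\bx)}\,d\bx.
\end{equation}

This limit concerns exponentials, whereas the theorem concerns $\chi_{\Nb}$. The
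Fourier transform of $\chi_{\Nb}$ is not integrable, so dominated convergence
does not carry (\ref{eq:char}) over to the ball. Two more stages are required.
The first leads from exponentials to continuous test functions. It uses L\'evy's
continuity theorem, whose usual proof rests on a tightness estimate, Helly's
selection theorem and the uniqueness theorem for characteristic functions
\cite{Billingsley95}. For smooth test functions one can use Fourier inversion,
Fubini's theorem and another passage to the limit instead. The second stage
leads from test functions to $\chi_{\Nb}$. It uses the portmanteau theorem, that
is, approximation of the indicator from above and below.

The two proofs share Plancherel's theorem and Lemma~\ref{lemma:density}, and
each contains one short computation, namely (\ref{eq:char}) or
(\ref{eq:intertwine}). The saving comes after that computation. In
Section~\ref{sec:equivalence} the ball is present from the start, and the two
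stages above are replaced by extending (\ref{eq:key}) by density and iterating
it. The older proof is brief on the page when those stages are quoted, while the
proof of Lemma~\ref{lemma:band} is brief with every step written out. On the
other hand, (\ref{eq:char}) applies to phases with only one derivative. This
makes no difference for Theorem~\ref{thm:main}, whose statement involves the
Hessian.

\section{Discussion}
The two difficulties of the stationary phase proof are absent because we work in
$L^2$ and never fix a frequency. The boundary contributes nothing, since
amplitudes supported in the interior are dense and $T_{\tau}$ is an isometry for
every $\tau$. Interference terms do not appear, since all points whose gradient
lies in the ball are kept together in the single amplitude $\ain$. Density also
explains why two derivatives are enough. We iterate (\ref{eq:key}) only after
letting $\tau\rightarrow0$, so the powers of $w$ are never differentiated.

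The argument is qualitative. The discussion in \cite{GRC} mentions an error of
order $\sqrt{\tau}$ in (\ref{eq:inner}). That estimate is not part of the
statement of the theorem, and we make no claim about it. In another direction,
Lemma~\ref{lemma:band} allows any amplitude and any ball with $\mu\{w=1\}=0$,
even one that meets $\mathcal{C}$. Thus if $X$ has an arbitrary density $\rho$
on $\Omega$, the mass that $|T_{\tau}\sqrt{\rho}|^2$ assigns to such a ball
converges to the probability that $\nabla S(X)$ lies in it.

\appendix
\section{Proof of Lemmas}
\label{sec:proofs}

\noindent\emph{1. Proof of Density Lemma}
\begin{proof}
This is the usual argument at a regular value; compare \cite[\S1]{Milnor} and
\cite[Appendix~A]{GRC}. Every point of $\mathcal{A}_{\bu_0}$ lies in
$\Omega^{\circ}$ and has an invertible Hessian. By the inverse function theorem
it has an open neighborhood in $\Omega^{\circ}$ which $\nabla S$ maps
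$C^1$-diffeomorphically onto an open set. The compact set $\mathcal{A}_{\bu_0}$
is therefore discrete, hence finite. Call the neighborhoods $U_1,\ldots,U_N$,
allowing $N=0$, and shrink them to be disjoint.

The compact set $\nabla S\left(\Omega\setminus\bigcup_kU_k\right)$ contains
$\mathcal{C}$ but not $\bu_0$. Choose $\Nb_{\eta}(\bu_0)$ disjoint from it and
contained in every $\nabla S(U_k)$. For $\bu$ in this ball, $\mathcal{A}_{\bu}$
consists of exactly one point $\bx_k(\bu)$ from each $U_k$. Each map $\bx_k$ is
$C^1$, with Jacobian determinant $1/\det(\mathcal{H}_{\bx_k(\bu)})$. So
(\ref{eq:density}) is a finite sum of continuous functions on the ball. For a
Borel set $E\subset\Nb_{\eta}(\bu_0)$, a change of variables gives
\[
\mu\{\nabla S\in E\}=\sum_{k=1}^{N}\mu\left(\bx_k(E)\right)
=\sum_{k=1}^{N}\int_E\frac{d\bu}{|\det(\mathcal{H}_{\bx_k(\bu)})|}
=\mu(\Omega)\int_EP(\bu)\,d\bu,
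\]
which is (\ref{eq:law}).
\end{proof}

\medskip
\noindent\emph{2. Proof of Isometry Lemma}
\begin{proof}
Plancherel's theorem states that $\|\hat{f}\|=\|f\|$ for
$f\in L^1(\mathbb{R}^d)\cap L^2(\mathbb{R}^d)$, where
$\hat{f}(\bv)=(2\pi)^{-\frac{d}{2}}\int f(\bx)e^{-i\bv\cdot\bx}\,d\bx$. Take
$f=a\,e^{iS/\tau}$ on $\Omega$ and $f=0$ elsewhere. Then
$T_{\tau}a(\bu)=\tau^{-\frac{d}{2}}\hat{f}(\bu/\tau)$, so
$\|T_{\tau}a\|=\|\hat{f}\|=\|f\|=\|a\|$.
\end{proof}

\end{document}
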